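# Subquadratic inexact iteration methods for sparse Z-matrix complementarity problems and related absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Modified Newton-type methods are often tested on absolute value equations that have several solutions and lie outside the known convergence theory. Standard examples of this kind are linear complementarity problems with a Z-matrix. We give two inexact iteration methods for this class. Suppose that the problem is normalized and solvable, that its matrix has order $n$ and at most $m\ge n$ nonzero entries, and that a bound $R$ on its least solution is given. Put $L=\ln(2nR/\varepsilon)$. The first method reaches residual $\varepsilon$ by solving $O(\sqrt n\,L^3)$ sparse linear systems with M-matrices. For a symmetric, possibly indefinite, matrix the second method needs $O(n^{1/3}L^5)$ such systems. The classical method needs up to $n$. The expected costs in real arithmetic are $m\sqrt n\,L^{O(1)}$ and $mn^{1/3}L^{O(1)}$. Corresponding bounds hold for solvable equations $Ax-B|x|=b$ in which $B\ge0$ and $A+B$ is a nonsingular M-matrix, with no smallness condition on $B$.

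**Keywords:** generalized absolute value equation; linear complementarity problem; Z-matrix; modified Newton-type method; inexact iteration; complexity

**Mathematics Subject Classification:** 65H10, 65Y20, 90C33

## 1. Introduction

We consider the generalized absolute value equation (GAVE) [1, 2]
$$Ax-B|x|=b,\qquad A,B\in\mathbb R^{n\times n},\quad b\in\mathbb R^n,\tag{1.1}$$
together with the linear complementarity problem LCP$(M,q)$ [3],
$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0.\tag{1.2}$$
The substitution $z=|x|-x$ turns (1.2) into (1.1) with $A=M+I$, $B=M-I$ and $b=q$.

Wang, Cao and Chen [4] added a shift $\Omega x$ to both sides of (1.1) and obtained the modified Newton-type (MN) iteration
$$(A+\Omega)x^{(k+1)}=\Omega x^{(k)}+B|x^{(k)}|+b.$$
Guo and Wu [5] solved these linear systems inexactly by Hermitian and skew-Hermitian splitting. Their theorems require, among other things, that $\|A^{-1}B\|_2<1$, which forces unique solvability. However, the shift helps most in those of their experiments where this condition fails. These experiments have a common structure: they reduce to (1.2) with a *Z-matrix*, that is, a matrix whose off-diagonal entries are nonpositive. This suggests asking how $\Omega$ should be chosen for such problems, and how fast they can then be solved.

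A solvable Z-matrix LCP may have many solutions, but it has a least one. Chandrasekaran's method [6] finds it by enlarging its support, which takes up to $n$ linear systems with M-matrices. With the nearly linear M-matrix solver of Ahmadinejad, Jambulapati, Saberi and Sidford [7], this amounts to about $mn$ operations for a matrix with $m$ nonzero entries. The least solution also solves a linear program. General linear programming bounds such as [8] are at least quadratic in $n$, and the normal matrices $M^TD_1M+D_2$ of interior point methods need not be M-matrices.

Faster methods are known under convexity or related assumptions. Chen, Peng and Wang [9] treat undirected graph Laplacians in nearly linear time. Vladu [10] treats symmetric M-matrices with $n^{1/3}$ interior point iterations, up to logarithmic factors. The bounds of Ma, Végh and Vladu [11] concern sufficient matrices. None of these results covers a Z-matrix with a negative principal minor.

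We prove the following bounds for solvable Z-matrix problems. The table omits powers of $L=\ln(2nR/\varepsilon)$, where $R$ bounds the least solution and $\varepsilon$ is the residual tolerance for normalized data.

| Additional assumption | Linear systems | Expected operations | Result |
|---|---|---|---|
| none | $\sqrt n$ | $m\sqrt n$ | Theorem 2.1(i) |
| $M$ is symmetric | $n^{1/3}$ | $mn^{1/3}$ | Theorem 3.1 |
| a feasible point of norm at most $R$ is given | $1$ | $m$ | Theorem 2.1(ii) |

To our knowledge, the first two are the first subquadratic bounds for these classes when $m=O(n)$.

The main idea is the choice of the shift. We obtain a diagonal $\Omega$ from a logistic equation for $M^T$ that involves the current slacks. It makes $M+\Omega$ an M-matrix, and it has a second property: whenever a step leaves a large residual relative to the slacks, the next step must reduce many slacks. This can happen only about $\sqrt n$ times.

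The inner iterations are tools, and no novelty is claimed for them. They use monotone Newton iteration [12], with dimension-free estimates in the spirit of [13, 14], and the usual comparison argument for logistic equations [15]. In the symmetric case we separate a few outliers from a well-conditioned bulk, as in the analysis of conjugate gradients [16]; a similar balance gives the exponent $1/3$ in [10, 17]. Conjugacy along increasing supports was used for positive definite M-matrices in [18].

Section 2 presents the method for general Z-matrices, and Section 3 the method for symmetric ones. Section 4 applies them to the GAVE and to the test problems of [5]. Section 5 concludes.

## 2. The adaptive MN method for general Z-matrices

We first fix notation. Inequalities between vectors or matrices are componentwise, and so are products, quotients, powers and exponentials of vectors. We write $v_\pm=\max\{\pm v,0\}$, $\mathbf 1=(1,\dots,1)^T$ and $\|\cdot\|=\|\cdot\|_\infty$. An M-matrix is always nonsingular. For an index set $U$, the symbol $J_U^{-1}$ denotes the inverse of the principal submatrix $J_{UU}$, padded with zeros to order $n$.

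We use three standard facts [3, 12, 19].

**(F1)** A Z-matrix $J$ is an M-matrix if and only if $Jv>0$ for some $v\ge0$. In that case $J^T$, all principal submatrices of $J$, and $J+D$ for diagonal $D\ge0$ are M-matrices. Moreover, $0\le(J+D)^{-1}\le J^{-1}$, and $0\le J_U^{-1}\le J_V^{-1}$ for $U\subseteq V$.

**(F2)** If $J$ is a Z-matrix and the *feasible set* $\{v\ge0:Jv+w\ge0\}$ is nonempty, then this set has a least element, which solves LCP$(J,w)$. For an M-matrix this LCP always has exactly one solution.

**(F3)** Let $F(x)=Jx+\varphi(x)$, where $J$ is a Z-matrix and $\varphi$ is smooth and acts componentwise. If $\underline x\le\overline x$ and $F(\underline x)\le0\le F(\overline x)$, then $F$ has a zero between $\underline x$ and $\overline x$. Indeed, for small $\alpha>0$ the map $x-\alpha F(x)$ is order preserving on this box and maps it into itself.

Throughout Sections 2 and 3, $M$ is a Z-matrix with at most $m\ge n$ nonzero entries, (1.2) is solvable with least solution $z^*$, and
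$$\|M\|,\ \|M^T\|,\ \|q\|\le1,\qquad \max\{1,\|z^*\|\}\le R,\qquad 0<\varepsilon\le1.\tag{2.1}$$
The first condition is obtained by dividing $M$ and $q$ by a common factor. We call $z$ an *$\varepsilon$-solution* if
$$0\le z\le z^*,\qquad\|\min\{z,Mz+q\}\|\le\varepsilon.$$

A quantity is *polynomially bounded* if it is at most $(2nR/\varepsilon)^{O(1)}$. A *linear solve* is the approximate solution of a system whose matrix is an M-matrix obtained from $M$ or $M^T$ by adding a nonnegative diagonal matrix or taking a principal submatrix. We require that the norms of this matrix, its inverse and the right-hand side, and the reciprocal of the tolerance, be polynomially bounded. Costs are counted in real arithmetic, with an exponential counted as one operation.

We use the following result of [7]. Given an M-matrix $J$ with at most $m$ nonzero entries, a vector $f$, and $\Gamma\ge\max\{2,n,\|J\|,\|J^{-1}\|\}$, a randomized algorithm finds $x$ with $\|Jx-f\|_2\le\|f\|_2/\Gamma$, with probability at least $1/2$, in $O(m\log^c\Gamma)$ operations. Here $c$ is an absolute constant. We can check the residual and repeat on failure. Thus a linear solve is always correct and has expected cost $mL^{O(1)}$.

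Fix the parameters
$$\kappa=\frac{2R}{\varepsilon},\qquad\delta=\frac{\varepsilon^3}{1000nR^2},\qquad\eta=\delta^2,\qquad\gamma=\frac1{nR},\qquad p=\Big\lceil\log_2\frac{3R}\delta\Big\rceil.$$
Both methods work with $\hat q=q+\frac\varepsilon2\mathbf 1$. Let $\hat z\le z^*$ be the least solution of LCP$(M,\hat q)$ and let $S$ be its support. With a vector $z$ we associate
$$w=Mz+\hat q,\qquad t=w_+,\qquad r=w_-,\qquad e=\hat z-z.$$
We call $t$ the *slack* and $r$ the *residual*. Superscripts and primes on $z$ carry over to these vectors.

**Lemma 2.1.** *The matrix $M_{SS}$ is an M-matrix, and $G=M_S^{-1}$ satisfies $G\mathbf 1\le\kappa\mathbf 1$. If $0\le z\le\hat z$, then $e=G(r-t)$. If also $\|e\|\le\varepsilon/2$, then $z$ is an $\varepsilon$-solution.*

*Proof.* For $v=z^*-\hat z\ge0$ we have $M_{SS}v_S\ge(Mv)_S\ge\frac\varepsilon2\mathbf 1$. The first claim follows from (F1) and $v\le R\mathbf 1$. The vector $e$ is supported in $S$ and $(Me)_S=-w_S$, which gives the second claim. For the third, compare $\min\{z,Mz+q\}$ with $\min\{\hat z,M\hat z+\hat q\}=0$. The corresponding arguments differ by at most $\varepsilon$. ∎

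As in the MN iteration we add a shift, but we keep the complementarity condition on the implicit side. Let $\Omega\ge0$ be diagonal and let $J=M+\Omega$ be an M-matrix. An *inexact step* at $z$ is a vector $d$ with
$$d\ge0,\qquad w+Jd\ge-\eta\mathbf 1,\qquad(w+Jd)_i\le0\ \text{ whenever }d_i>0.\tag{2.2}$$

**Lemma 2.2.** *Let $0\le z\le\hat z$, let $d$ be an inexact step, and put $z'=z+d$. Then $z'\le\hat z$, $t'\le t$, and $t_i'=0$ whenever $d_i>0$. Moreover,*
$$\Omega d\le r'\le\Omega d+\eta\mathbf 1,\qquad r\le Jd+(t-t')+\eta\mathbf 1.\tag{2.3}$$

*Proof.* We have $w+Je=M\hat z+\hat q+\Omega e\ge0$. On $U=\{i:d_i>e_i\}$ it follows that
$$J_{UU}(d-e)_U\le(J(d-e))_U\le0.$$
By (F1), $U$ is empty, so $z'\le\hat z$.

Put $y=w+Jd$, so that $w'=y-\Omega d$. If $d_i>0$, then $-\eta\le y_i\le0$. If $d_i=0$, then $-\eta\le y_i=w_i'\le w_i$. These relations give the claims on $t'$ and $r'$, and also $y\ge t'-\eta\mathbf 1$. Substituting $y=t-r+Jd$ gives the last inequality. ∎

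**Lemma 2.3.** *If $\|J\|$, $\|J^{-1}\|$ and $\|w\|$ are polynomially bounded, an inexact step can be computed with $O(L^2)$ linear solves. It suffices to know $w$ within a tolerance whose reciprocal is polynomially bounded.*

*Proof.* Let $\Gamma\ge2$ be a polynomial bound for $\|J\|$, $\|J^{-1}\|$, $\|w\|+1$ and $1/\eta$. One solve gives $h$ with $\mathbf 1\le Jh\le2\cdot\mathbf 1$, and hence $\Gamma^{-1}\le h_i\le2\Gamma$. Let $\Delta$ solve LCP$(J,w)$.

It is enough to find $x$ with $\|x-\Delta\|\le\tau:=1/(3\Gamma^4)$. Indeed, $d=(x-\Gamma\tau h)_+$ then satisfies $0\le d\le\Delta$ and $\|d-\Delta\|\le3\Gamma^2\tau$, so $w+Jd\ge-\eta\mathbf 1$. If $d_i>0$, then $\Delta_i>0$ and
$$(Jd)_i\le(Jx)_i-\Gamma\tau\le(J\Delta)_i=-w_i.$$
By (F2), changing $w$ by at most $\alpha$ in norm changes $\Delta$ by at most $\alpha h$ componentwise. We may therefore replace $w$ by an approximation within $\tau/(4\Gamma)$ and approximate the new $\Delta$ within $\tau/2$.

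Let $l=O(L)$ be the least positive integer with $2^l\ge24l\Gamma^6$. For $\mu=\Gamma,\Gamma/2,\dots,2^{-l}\Gamma$, consider
$$Jx+w=\phi(x),\qquad\phi(x)=\Gamma\exp\big(-x/(\mu h)\big).$$
At $x=\Delta$ the left side is at most the right side. At $x=\Delta+l\mu h$ the left side is at least $\mu\mathbf 1$ and the right side is at most $\mu\mathbf 1$. By (F3) there is a solution $x_\mu$ with $\Delta\le x_\mu\le\Delta+l\mu h$.

For any $x$, put $\xi=(x_\mu-x)/(\mu h)$ and $D=\operatorname{diag}(\phi(x)/(\mu h))$. The Newton iterate $x^+$ solves $(J+D)x^+=Dx+\phi(x)-w$, and so
$$(J+D)(x_\mu-x^+)=D\big(\mu h\,\chi(\xi)\big),\qquad\chi(\xi)=\xi-1+\exp(-\xi)\ge0.$$
Since $(J+D)^{-1}Dh\le h$, the new values of $\xi$ lie in $[0,\max_i\chi(\xi_i)]$. Compute $x^+$ within $\mu/(4\Gamma)$, which changes them by at most $1/4$. For $a\ge1$ we have $\chi\le a-\frac12$ on $[-\frac14,a]$. Thus one step carries values in $[-\frac14,a]$ to values in $[-\frac14,a-\frac14]$.

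Suppose that $|y-\Delta|\le4l\mu h$, and start from $x=y-4l\mu h$. Then $0\le\xi_i\le9l$. After $36l$ steps we have $-\frac14\le\xi_i\le1$, so $|x-\Delta|\le2l\mu h$. This $x$ serves as $y$ for $\mu/2$. For $\mu=\Gamma$ we may take $y=0$, since $\Delta\le\Gamma h$ by (F2). The final error is at most $4l2^{-l}\Gamma^2\le\tau/2$. Throughout, $\phi(x)\le\Gamma\exp(9l)\mathbf 1$, so all the systems qualify as linear solves. ∎

We now choose the shift. For $s\in[\delta,2]^n$, consider the logistic equation
$$M^Tu+(su)^pu=\gamma\mathbf 1,\qquad u>0.\tag{2.4}$$

**Lemma 2.4.** *Equation (2.4) has a unique solution $u=u(s)$. It satisfies $\frac\gamma2\mathbf 1\le u\le2/s$, and $s'\le s$ implies $u(s')\ge u(s)$. With $O(L^2)$ linear solves one can compute a diagonal $\Omega$ such that*
$$(s_iu_i)^p\le\Omega_{ii}\le(s_iu_i)^p+\gamma\delta/2.\tag{2.5}$$
*For such an $\Omega$, the matrix $J=M+\Omega$ is an M-matrix, $\|J\|$ and $\|J^{-1}\|$ are polynomially bounded, and every $y\in[0,R]^n$ satisfies*
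$$u^TJy\le2,\qquad\frac{\Omega_{ii}y_i}{s_i}\le\max\{1,\,2u_i\Omega_{ii}y_i\}\quad(1\le i\le n).\tag{2.6}$$

*Proof.* Let $\Phi(u)$ be the left side of (2.4). We have $\Phi(\frac\gamma2\mathbf 1)\le\gamma\mathbf 1$ and $\Phi(2/s)\ge(2^p-2/\delta)\mathbf 1\ge\gamma\mathbf 1$. Hence (F3) gives a solution within the stated bounds.

Suppose that $u,v>0$ and $\Phi(u)\le\gamma\mathbf 1\le\Phi(v)$. If $\lambda=\max_iu_i/v_i>1$, then at a maximizing index $\gamma\ge\Phi(u)_i\ge\lambda\Phi(v)_i\ge\lambda\gamma$, which is impossible. Thus $u\le v$. This proves uniqueness and monotonicity in $s$.

To compute $u$, apply Newton's method from $v=2/s$. For $u\le v\le2/s$ the next iterate solves
$$Kv^+=\gamma\mathbf 1+p(sv)^pv,\qquad K=M^T+(p+1)\operatorname{diag}((sv)^p).$$
With $\xi_i=v_i/u_i\ge1$ and $c_i=(s_iu_i)^pu_i$, we have
$$(Ku)_i=\gamma+c_i\big((p+1)\xi_i^p-1\big),\qquad(K(v^+-u))_i=c_i\big(p\xi_i^{p+1}-(p+1)\xi_i^p+1\big).$$
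In particular, $K$ is an M-matrix with $\|K^{-1}\|\le2/(\gamma\delta)$. For $\xi\ge1$,
$$0\le p\xi^{p+1}-(p+1)\xi^p+1\le\tfrac p{p+1}(\xi-1)\big((p+1)\xi^p-1\big).$$
The second inequality reduces to $\xi^p-1\ge\frac p{p+1}(\xi-1)$. With $\lambda=\max_i\xi_i$ we conclude that
$$0\le v^+-u\le\tfrac p{p+1}(\lambda-1)u.$$

Compute $v^+$ within $\tau$, add $\tau\mathbf 1$, and take the minimum with $2/s$. This preserves $u\le v\le2/s$, and after $j$ steps
$$\lambda-1\le\frac4{\gamma\delta}\exp\Big(-\frac j{p+1}\Big)+\frac{4(p+1)\tau}\gamma.$$
Also $0\le(s_iv_i)^p-(s_iu_i)^p\le p2^p(\lambda-1)$. Hence $\Omega=\operatorname{diag}((sv)^p)$ satisfies (2.5) for suitable $j=O(L^2)$ and polynomially bounded $1/\tau$.

Finally, (2.4) and (2.5) give $\gamma\mathbf 1\le J^Tu\le2\gamma\mathbf 1$. So $J$ is an M-matrix, $\|J^{-1}\|\le2n/(\gamma\delta)$, $\|J\|\le2^p+2$, and $u^TJy\le2$. The second inequality in (2.6) is clear if $s_iu_i\ge\frac12$. Otherwise $\Omega_{ii}y_i/s_i\le(2^{-p}+\gamma\delta/2)R/\delta<1$. ∎

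**Algorithm (the adaptive MN method).**

Set $z^{(0)}=0$. For $k=0,1,\dots$:

1. Set $s^{(k)}=(Mz^{(k)}+\hat q)_++\delta\mathbf 1$.
2. Compute $\Omega_k$ from $s^{(k)}$ by Lemma 2.4.
3. Compute an inexact step $d^{(k)}$ at $z^{(k)}$ for $M+\Omega_k$ by Lemma 2.3.
4. Set $z^{(k+1)}=z^{(k)}+d^{(k)}$.

By Lemma 2.2, the iterates increase and stay below $\hat z$, while the vectors $s^{(k)}$ decrease within $[\delta,2]^n$. The method is therefore well defined. Put $\Lambda=\ln(2/\delta)=O(L)$.

**Theorem 2.1.** *Let $M$ be a Z-matrix, let (1.2) be solvable, and assume (2.1).*

*(i) The adaptive MN method gives an $\varepsilon$-solution after $\lceil13\sqrt n\,\Lambda\rceil$ steps. It uses $O(\sqrt n\,L^3)$ linear solves and $m\sqrt n\,L^{O(1)}$ expected operations.*

*(ii) Suppose that $\bar z\in[0,R]^n$ with $M\bar z+q\ge0$ is given. Replace line 2 by*
$$\Omega_k=\operatorname{diag}\Big(s^{(k)}\big/\big(\bar z+\tfrac\varepsilon4\mathbf 1-z^{(k)}\big)\Big).$$
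*Then $\lceil3\Lambda\rceil$ steps, $O(L^3)$ linear solves and $mL^{O(1)}$ expected operations suffice.*

*Proof.* Define
$$\theta_k=\max_i\frac{(\Omega_kd^{(k)})_i}{s_i^{(k)}}.$$
Fix $\Theta$ with $2\le\Theta\le11\sqrt n$, and call step $k$ *good* if $\theta_k\le\Theta-1$. We first show that $\lceil\Theta\Lambda\rceil+1$ good steps suffice.

If $d_i^{(k)}>0$, then $s_i^{(k)}=t_i^{(k)}-t_i^{(k+1)}+\delta$. In a good step, (2.3) therefore yields
$$r^{(k+1)}\le(\Theta-1)(t^{(k)}-t^{(k+1)})+\Theta\delta\mathbf 1.$$
Put $\sigma^{(k)}=Gt^{(k)}$. These nonnegative vectors decrease in every step, and $\sigma^{(0)}\le2\kappa\mathbf 1$. By Lemma 2.1, a good step satisfies
$$0\le e^{(k+1)}\le(\Theta-1)\sigma^{(k)}-\Theta\sigma^{(k+1)}+\Theta\delta\kappa\mathbf 1.\tag{2.7}$$
In particular, $\sigma^{(k+1)}\le(1-1/\Theta)\sigma^{(k)}+\delta\kappa\mathbf 1$. After $\lceil\Theta\Lambda\rceil$ good steps we thus have $\sigma^{(k)}\le(\Theta+1)\delta\kappa\mathbf 1$. At the next good step, (2.7) gives
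$$\|e^{(k+1)}\|\le2\Theta^2\delta\kappa\le242\,n\delta\kappa<\varepsilon/2.$$
This iterate and all later ones are $\varepsilon$-solutions.

(i) We count the steps that are not good. Put $u^{(k)}=u(s^{(k)})$ and
$$\Psi_k=\sum_i\ln(s_i^{(k)}/\delta).$$
The sequence $\Psi_k$ decreases within $[0,n\Lambda]$. Multiply the last inequality of (2.3) by $(u^{(k)})^T$. Using (2.6), $u^{(k)}\le2/s^{(k)}$ and $1-a\le-\ln a$, we obtain
$$(u^{(k)})^Tr^{(k)}\le2+2\sum_i\frac{s_i^{(k)}-s_i^{(k+1)}}{s_i^{(k)}}+\frac{2n\eta}\delta\le3+2(\Psi_k-\Psi_{k+1}).$$
On the other hand, $\Omega_kd^{(k)}\le r^{(k+1)}$ and $u^{(k)}\le u^{(k+1)}$. Hence (2.6) gives
$$\theta_k\le\max\big\{1,\,2(u^{(k+1)})^Tr^{(k+1)}\big\}\le6+4(\Psi_{k+1}-\Psi_{k+2}).$$
Take $\Theta=7+4\sqrt n$. If step $k$ is not good, then $\Psi_{k+1}-\Psi_{k+2}>\sqrt n$. The whole infinite sequence therefore contains at most $\sqrt n\,\Lambda$ such steps. Since $\lceil\Theta\Lambda\rceil+1+\sqrt n\,\Lambda\le13\sqrt n\,\Lambda$, the iteration bound follows. Lemmas 2.3 and 2.4 give the costs.

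(ii) Let $v=\bar z+\frac\varepsilon4\mathbf 1-z^{(k)}$. Inductively $z^{(k)}\le\hat z\le\bar z$, so $\frac\varepsilon4\le v_i\le R+1$. Moreover,
$$(M+\Omega_k)v=M\bar z+\hat q+\tfrac\varepsilon4M\mathbf 1-w^{(k)}+s^{(k)}\ge\tfrac\varepsilon4\mathbf 1.$$
Thus $M+\Omega_k$ is an M-matrix to which Lemmas 2.2 and 2.3 apply. Since $d^{(k)}\le e^{(k)}\le v$, we have $\theta_k\le1$. With $\Theta=2$ every step is good. ∎

**Remark 2.1.** Let $S^*$ be the support of $z^*$. Then $M_{S^*S^*}$ is an M-matrix. Otherwise the Perron–Frobenius theorem would give a nonzero $v\ge0$, supported in $S^*$, with $Mv\le0$. The vector $z^*-\alpha v$ would then be feasible for small $\alpha>0$, contradicting minimality. Consequently every $\varepsilon$-solution satisfies $\|z^*-z\|\le\varepsilon\|M_{S^*}^{-1}\|$. The cost of reaching a prescribed forward error thus depends only polylogarithmically on $\|M_{S^*}^{-1}\|$.

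**Remark 2.2.** The method in (i) can be run without knowing that the problem is solvable. Lemmas 2.3 and 2.4 and the monotonicity of the slacks do not use solvability. If an iterate leaves $[0,R]^n$, or if $\|\min\{z,Mz+q\}\|>\varepsilon$ at the end, then (1.2) has no solution of norm at most $R$.

## 3. The subspace-corrected MN method for symmetric Z-matrices

Now let $M=M^T$. We keep the shift fixed for many steps and follow each step by a linear solve on the current support. This makes the steps behave like conjugate directions, although $M$ may be indefinite.

For an index set $U$, write $z(U)=-M_U^{-1}\hat q$. Put
$$\ell=\lceil\log_2(16\kappa)\rceil,\qquad T=\ell\,\lceil50n^{1/3}\ell\rceil.$$

**Algorithm (the subspace-corrected MN method).**

Set $U=\emptyset$. Repeat the following *phase* $\lceil\log_2(1/\delta)\rceil$ times:

1. Compute $\tilde w$ within $\delta$ of $Mz(U)+\hat q$, and set $s=\tilde w_++\delta\mathbf 1$.
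2. Compute $\Omega$ from $s$ by Lemma 2.4.
3. Repeat $T$ times: compute an inexact step $d$ at $z(U)$ for $J=M+\Omega$, and replace $U$ by $U\cup\operatorname{supp}d$.

Finally, compute $\tilde z$ within $\varepsilon/8$ of $z(U)$ and return $(\tilde z-\frac\varepsilon8\mathbf 1)_+$.

The vector $z(U)$ is never needed exactly. By the last statement of Lemma 2.3, an approximation suffices to produce a step that satisfies (2.2) for the exact $z(U)$.

By Lemma 2.1 and symmetry, $M_{SS}$ is positive definite and $\|G\|_2\le\kappa$. For $0\le z\le\hat z$ define
$$E=e^TMe,\qquad P=e^Tr=E+e^Tt.$$
Then
$$\|e\|_2^2\le\kappa E\le\kappa P.\tag{3.1}$$

**Lemma 3.1.** *Throughout the algorithm, $U\subseteq S$ and $0\le z(U)\le\hat z$. Consider one pass of line 3, with $z=z(U)$, $z'=z+d$, $V=U\cup\operatorname{supp}d$ and $z''=z(V)$. Then*
$$z''=z'+M_V^{-1}r',\qquad r''\le(I-MM_V^{-1})r',\qquad d\le J_V^{-1}r,\qquad(Jd)_U\le0.\tag{3.2}$$
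*The quantities $e,t,E,P$ are nonincreasing along $z,z',z''$, and $E-E'\ge d^TJd$.*

*Proof.* We argue by induction. Lemma 2.2 gives $z'\le\hat z$, so $V\subseteq S$.

We have $(Jd)_i\le-w_i$ if $d_i>0$, and $(Jd)_i\le0$ otherwise. Thus $Jd\le r$. Since $w_U=0$, this proves the last two relations in (3.2). It also shows, together with (2.2), that $w'_V\le0$. The first relation follows, and so $z''\ge z'$. Further, $M_{VV}e''_V\ge(Me'')_V=0$, so $z''\le\hat z$.

The matrix $I-MM_V^{-1}$ is nonnegative and $-w''=(I-MM_V^{-1})r'-t'$. This gives the second relation. Since $w''_V=0$ and $w''\le w'$ outside $V$, we also have $t''\le t'$. Finally,
$$E-E'=d^TMd-2d^Tw'\ge d^TJd,\qquad E'-E''=(z''-z')^TM(z''-z')\ge0.$$
The monotonicity of $P=E+e^Tt$ follows. ∎

**Theorem 3.1.** *Let $M$ be a symmetric Z-matrix, let (1.2) be solvable, and assume (2.1). The subspace-corrected MN method returns an $\varepsilon$-solution. It uses $O(n^{1/3}L^5)$ linear solves and $mn^{1/3}L^{O(1)}$ expected operations.*

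*Proof.* There are $O(L)$ phases, each with $O(n^{1/3}L^2)$ steps, and each step costs $O(L^2)$ solves. The systems on $U$ qualify as linear solves because $0\le M_U^{-1}\le G$. This proves the cost bounds.

We claim that a phase halves $P$ whenever it starts with $P\ge8nR\delta$. Initially $P\le nR$, so the claim gives $P\le8nR\delta$ at the end. Then (3.1) gives $\|\hat z-z(U)\|\le\varepsilon/4$, and Lemma 2.1 applies to the output.

Fix such a phase. Let $e,t,P_0$ be the values at its start and put $u=u(s)$. Line 1 ensures $t\le s\le t+2\delta\mathbf 1$ and $s\in[\delta,2]^n$. For $0\le k<T$, pass $k$ starts at $z^{(k)}$, takes the step $d^{(k)}$ and produces the set $U_k$. Write $G_k=M_{U_k}^{-1}$, and let $\rho^{(k)}$ be the residual at $z^{(k)}+d^{(k)}$.

*Step 1: few coordinates have a large shift.* Define
$$\mathcal B=\{i:\Omega_{ii}e_i>n^{2/3}s_i\},$$
and let $\Pi$ be the coordinate projection onto $\mathcal B$. Since $Me\ge-t$ and $u\le2/s$, the first inequality of (2.6) gives
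$$u^T\Omega e=u^TJe-u^TMe\le2+2n\le4n.$$
By the second inequality of (2.6), each index in $\mathcal B$ contributes more than $n^{2/3}/2$ to this sum. Hence $|\mathcal B|\le8n^{1/3}$.

*Step 2: the other coordinates receive little residual.* If $j<k$, then $d^{(j)}$ is supported in $U_{k-1}$. By (3.2), $(d^{(j)})^TJd^{(k)}\le0$. The vector $\bar d=\sum_kd^{(k)}$ is supported in $S$, so Lemma 3.1 gives
$$\bar d^T\Omega\bar d\le\bar d^TJ\bar d\le\sum_k(d^{(k)})^TJd^{(k)}\le P_0.$$
Also,
$$\sum_{i\notin\mathcal B}\Omega_{ii}e_i^2\le n^{2/3}e^Ts\le n^{2/3}(P_0+2nR\delta)\le2n^{2/3}P_0.$$
Put $g_k=e^T(I-\Pi)\Omega d^{(k)}\ge0$. The Cauchy–Schwarz inequality yields
$$\sum_kg_k\le\sqrt2\,n^{1/3}P_0.\tag{3.3}$$

*Step 3: a linear majorant for the residual.* Define the nonnegative matrices
$$Q_k=\Omega J_{U_{k+1}}^{-1}(I-MG_k).$$
By (3.2),
$$\Omega d^{(k+1)}\le Q_k\rho^{(k)}.\tag{3.4}$$
For $\beta\ge0$, put $y=(I-MG_k)\beta\ge0$ and $x=G_k\beta+J_{U_{k+1}}^{-1}y$. Then $x\ge G_k\beta$, and $x$ is supported in $U_{k+1}$. The inequality $(I-JJ_{U_{k+1}}^{-1})y\ge0$ is the same as $Q_k\beta\le\beta-Mx$. It implies
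$$G_{k+1}Q_k\beta\le(G_{k+1}-G_k)\beta,\tag{3.5}$$
and
$$f^TQ_k\beta\le f^T\beta\quad\text{whenever }f\ge0\text{ and }(Mf)_{U_{k+1}}=0.\tag{3.6}$$

*Step 4: residual that stays in $\mathcal B$ usually contracts.* The sequence
$$\Xi_k=\sum_{i\in\mathcal B}\ln\big(1+(G_k)_{ii}\big)$$
increases within $[0,|\mathcal B|\ln(1+\kappa)]$. Call the transition from $k$ to $k+1$ *quiet* if $\Xi_{k+1}-\Xi_k\le\ln\frac54$. At most $5|\mathcal B|\ell\le40n^{1/3}\ell$ transitions are not quiet.

Put $N_k(\beta)=\big(\sum_i(G_k)_{ii}\beta_i^2\big)^{1/2}$. We show that in a quiet transition
$$N_{k+1}(\Pi Q_k\beta)\le\tfrac12N_k(\beta)\tag{3.7}$$
for every $\beta\ge0$ supported in $\mathcal B\cap U_k$.

For $i\in U_k$ we have $(G_k)_{ii}\ge1/M_{ii}\ge1$. A new index from $\mathcal B$ would therefore raise $\Xi$ by at least $\ln2$, so $\mathcal B\cap U_{k+1}=\mathcal B\cap U_k$. On this set write $c_i=(G_k)_{ii}$ and $c_i^+=(G_{k+1})_{ii}=(1+\lambda_i)c_i$. Then
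$$1+\frac12\sum_i\lambda_i\le\prod_i\frac{1+c_i^+}{1+c_i}\le\frac54,$$
so $\sum_i\lambda_i\le\frac12$.

The matrix $G_{k+1}-G_k$ is positive semidefinite, because $v^TG_kv$ is the maximum of $2v^Tx-x^TMx$ over $x$ supported in $U_k$. Its entries on the above index set are therefore at most $\sqrt{\lambda_ic_i\lambda_jc_j}$. For $\beta^+=\Pi Q_k\beta$, inequality (3.5) now gives
$$c_i^+\beta_i^+\le\sqrt{\lambda_ic_i^+}\,\Big(\sum_j\lambda_j\Big)^{1/2}N_k(\beta).$$
Divide by $\sqrt{c_i^+}$, square and sum to obtain (3.7).

*Step 5: a window in which $P$ is halved.* Split the phase into $\lceil50n^{1/3}\ell\rceil$ windows of $\ell$ consecutive passes. By (3.3), at most $6n^{1/3}$ windows have $\sum g_k>P_0/4$. By Step 4, there is thus a window $a\le k\le a'=a+\ell-1$ whose internal transitions are all quiet and in which $\sum g_k\le P_0/4$.

On this window define
$$\beta^{(a)}=\Pi\Omega d^{(a)},\qquad\beta^{(k+1)}=\Pi Q_k\beta^{(k)},$$
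$$\xi^{(a)}=(I-\Pi)\Omega d^{(a)}+\eta\mathbf 1,\qquad\xi^{(k+1)}=\Pi Q_k\xi^{(k)}+(I-\Pi)\Omega d^{(k+1)}+\eta\mathbf 1.$$
By (2.3), (3.4) and induction, $\rho^{(k)}\le\beta^{(k)}+\xi^{(k)}$.

Let $f=\hat z-z(U_{a'})$ be the error at the end of the window, and let $P_1$ be the corresponding value of $P$. Then $0\le f\le e$ and $(Mf)_{U_{a'}}=0$. By (3.2),
$$P_1\le f^T(I-MG_{a'})\rho^{(a')}=f^T\rho^{(a')}\le f^T\beta^{(a')}+f^T\xi^{(a')}.$$
From (3.6) and $\ell\eta\le\delta$ we get
$$f^T\xi^{(a')}\le\sum_{k=a}^{a'}g_k+\ell nR\eta\le\tfrac14P_0+\tfrac18P_0.$$
For the other term, $\beta^{(a)}\le\rho^{(a)}$ by (2.3), and $G_a\rho^{(a)}\le\hat z-z^{(a)}-d^{(a)}$ by Lemma 3.1. Hence
$$N_a(\beta^{(a)})^2\le(\rho^{(a)})^TG_a\rho^{(a)}\le P_0.$$
Each $\beta^{(k)}$ is supported in $\mathcal B\cap U_k$, so (3.1) and (3.7) give
$$f^T\beta^{(a')}\le\|f\|_2\,N_{a'}(\beta^{(a')})\le\sqrt\kappa\;2^{1-\ell}P_0\le\tfrac18P_0.$$
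Therefore $P_1\le P_0/2$. Since $P$ never increases, the claim follows. ∎

## 4. Application to the GAVE and to the test problems

Sections 2 and 3 apply directly to the GAVE form of a Z-matrix LCP. They also cover the following class, in which $B$ need not be small. Here $m$ counts the nonzero entries of $A$ and $B$.

**Theorem 4.1.** *Let $B\ge0$, let $A+B$ be an M-matrix, and suppose that (1.1) is solvable. Then it has a least solution $x^*$. Let $\Gamma\ge2$ be a given upper bound for*
$$n,\quad\|A\|,\quad\|B\|,\quad\|(A+B)^{-1}\|,\quad\|b\|,\quad\|x^*\|,\quad1/\varepsilon.$$
*A vector $x\le x^*$ with $\|Ax-B|x|-b\|\le\varepsilon$ can be computed in $m\sqrt n\log^{O(1)}\Gamma$ expected operations. If $A$ is symmetric and $B$ is diagonal, $\sqrt n$ can be replaced by $n^{1/3}$.*

*Proof.* With $N=A+B$, equation (1.1) reads $Nx-2Bx_+=b$. Compute $h$ with $\mathbf 1\le Nh\le2\cdot\mathbf 1$ by [7], and put $x^0=-\|b\|h$. Then $Nx^0\le b$, and every solution satisfies $x\ge x^0$.

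Consider the Z-matrix LCP in $(v,y)\in\mathbb R^{2n}$ with
$$\begin{pmatrix}w^1\\w^2\end{pmatrix}=\begin{pmatrix}N&-2B\\-C&C\end{pmatrix}\begin{pmatrix}v\\y\end{pmatrix}+\begin{pmatrix}Nx^0-b\\-Cx^0\end{pmatrix}.$$
Take $C=I$ in general. If $A$ is symmetric and $B$ is diagonal, take $C=2B$, which makes the matrix symmetric. Every solution $x$ of (1.1) gives a feasible point $(x-x^0,x_+)$.

Conversely, let $v,y\ge0$ satisfy $\|\min\{v,w^1\}\|\le\tau$ and $\|\min\{y,w^2\}\|\le\tau$, and put $x=x^0+v$. Since $-\tau\le w_i^1\le N_{ii}v_i$, we have $\|w^1\|\le2\Gamma\tau$. Since $w^2=C(y-x)$ and $y-x_+=\min\{y,y-x\}$, both choices of $C$ give $\|2B(y-x_+)\|\le2\Gamma\tau$. Therefore
$$\|Nx-2Bx_+-b\|=\|w^1+2B(y-x_+)\|\le4\Gamma\tau.$$
With $\tau=0$, the least solution of the LCP yields a solution $x^*$ of (1.1) that lies below all the others.

The data of the LCP and its least solution are bounded by $\Gamma^{O(1)}$. Normalize the data and apply Theorem 2.1(i) or Theorem 3.1 with a tolerance $\Gamma^{-O(1)}$ small enough that $4\Gamma\tau\le\varepsilon$. ∎

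We now return to the two examples of [5].

**Example 1.** Here $M$ is the five-point Laplacian plus $\mu I$, with $\mu\in\{4,-1,-4\}$. This is a symmetric Z-matrix with $m=O(n)$. For every $q$ for which the problem is solvable, Theorem 3.1 gives expected cost $n^{4/3}L^{O(1)}$.

The choice in [5] is $q=-Mz^\dagger$ with $z^\dagger=1.2\cdot\mathbf 1$, and $z^\dagger$ is described there as the unique solution. This is not so for $\mu=-1$ or $\mu=-4$. In these cases $M$ is indefinite, so by Remark 2.1 a solution with full support cannot be the least one. For $\mu=-4$ we have $q\ge0$, and the least solution is zero. Given $z^\dagger$, Theorem 2.1(ii) computes an $\varepsilon$-solution in $nL^{O(1)}$ expected operations.

**Example 2.** Here $B=I$, and $A$ is either $A_0$ or $A_0-I$. The matrix $A_0$ is the five-point convection–diffusion matrix with mesh Reynolds number below one, which is an M-matrix. In both cases $A+B$ is an M-matrix. For every solvable right-hand side, Theorem 4.1 gives expected cost $n^{3/2}\log^{O(1)}\Gamma$. Without convection the cost is $n^{4/3}\log^{O(1)}\Gamma$.

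## 5. Conclusions

A shift computed from the logistic equation (2.4) lets an inexact modified Newton-type iteration approximate the least solution of any solvable Z-matrix complementarity problem. Up to powers of $\ln(2nR/\varepsilon)$, the number of sparse linear systems drops from $n$ to $\sqrt n$, and to $n^{1/3}$ for symmetric matrices. Neither definiteness nor unique solvability is needed.

These are worst-case bounds in real arithmetic for the two methods introduced here. The constants have not been optimized, and no numerical experiments are reported. We do not know whether the exponents $1/2$ and $1/3$ can be lowered. By Theorem 2.1(ii), it would suffice to find one feasible point of moderate norm more quickly.
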